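\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Huang--Jia $\sin\Theta$ Theorem for MR-II: A Short Proof\\
for Severely Ill-posed Symmetric Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For severely ill-posed symmetric problems of order $n$, Huang and Jia bounded the
distance between the $k$-dimensional Krylov subspace of MR-II and the
$k$-dimensional dominant eigenspace. We give a short proof of their theorem. We
assume that the ratios of consecutive singular values are at most some $q<1$, and
that the right-hand side has nonzero components along the $k$ dominant
eigenvectors. The eigenvalues may have any signs. Under these assumptions:
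(i) one induction on the Aitken--Neville formula replaces the inversion of a
Vandermonde matrix and all the estimates of Lagrange polynomials;
(ii) the resulting bound has an explicit constant and no longer contains the
factor $\sqrt{k(n-k)}$;
(iii) the same argument bounds the error of the rank $k$ approximation generated
by MR-II.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the discrete ill-posed problem
\begin{equation}\label{problem}
 Ax=b,\qquad A=A^T\in\mathbb{R}^{n\times n},\quad b\in\mathbb{R}^n,
\end{equation}
in which $b$ is contaminated by noise. Write the spectral decomposition of $A$ as
\begin{equation}\label{spectral}
 A=V\Lambda V^T,\qquad V=(v_1,\ldots,v_n),\qquad
 \Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_n),
\end{equation}
where $V$ is orthogonal and the singular values $\sigma_j=|\lambda_j|$ satisfy
$\sigma_1>\cdots>\sigma_n>0$. Small singular values amplify the noise, so the
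truncated SVD method looks for a solution in the dominant eigenspace
$\mathcal{V}_k=\mathrm{span}\{v_1,\ldots,v_k\}$; see \cite{hansen}. This space is
expensive to compute for large $n$, and the iterative method MR-II \cite{hanke}
works instead in the Krylov subspace
\[
 \mathcal{V}_k^s=\mathcal{K}_k(A,Ab)=\mathrm{span}\{Ab,A^2b,\ldots,A^kb\}.
\]
One therefore wants to know how close these two spaces are.

The answer depends on the decay of the singular values. Problem \eqref{problem} is
called severely ill-posed when $\sigma_j$ decays like $e^{-\alpha j}$ with
$\alpha>0$. For such problems, the main theorem of Huang and Jia
\cite[Theorem 5.1]{hj} expresses $\|\sin\Theta(\mathcal{V}_k,\mathcal{V}_k^s)\|$
through a matrix $\Delta_k$, defined in \eqref{delta} below, and states that
\begin{equation}\label{hjbound}
 \|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,c_k\sqrt{k(n-k)}
 \left(1+\mathcal{O}(e^{-\alpha})\right),\qquad
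 c_k=\frac{\max_{j>k}|v_j^Tb|}{\min_{i\le k}|v_i^Tb|}.
\end{equation}
Their hypothesis is written $\sigma_j=\mathcal{O}(e^{-\alpha j})$, and their proof
uses it as a bound on the ratios of singular values. We state it as
\begin{equation}\label{decay}
 \sigma_{j+1}\le q\,\sigma_j,\quad j=1,\ldots,n-1,\qquad 0<q<1.
\end{equation}
Their setting corresponds to $q=\mathcal{O}(e^{-\alpha})$, with $q=e^{-\alpha}$ for
exactly exponential decay. An upper bound on each $\sigma_j$ alone would not imply
\eqref{hjbound}; see Remark~\ref{rem:hyp}.

The proof in \cite{hj} inverts a Vandermonde matrix by means of the Lagrange basis
polynomials. It selects the largest of them, splits it into products over the
larger and the smaller nodes, and expands three products asymptotically. The same
authors had used the Lagrange basis for LSQR \cite{hjlsqr}, where the nodes
$\sigma_j^2$ are positive. For LSQR, Jia \cite{jia1} later obtained a 2-norm bound
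without $\sqrt{k(n-k)}$ by adding an entrywise comparison with a rank one matrix,
and he applied it to low rank approximation in \cite{jia2}. Meyer, Musco and Musco
\cite{mmm}, following Saad \cite{saad}, reduce a related question to bounding a
polynomial by its values at the dominant eigenvalues. They too expand it in the
Lagrange basis.

In this paper we bound the polynomial without expanding it. Suppose that an
interpolant with $m$ geometrically separated nodes and bounded data receives one
more, larger node. Near the origin it then changes by only $\mathcal{O}(q^m)$, and
these changes are summable. This controls a whole row of $\Delta_k$ at once, and
gives \eqref{hjbound} under \eqref{decay} without the factor $\sqrt{k(n-k)}$. The
matrix $\Delta_k$ and its geometric meaning are taken from \cite{hj}. The induction
is adapted from the classical stability analysis of Richardson extrapolation
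\cite{bs,sidi}, where the nodes are positive and the polynomial is evaluated at
zero. Our contribution is its use for the Krylov subspace. None of the estimates in
these works is assumed.

Section~\ref{sec:mr} recalls MR-II and defines $\Delta_k$. Section~\ref{sec:poly}
contains the induction. In Section~\ref{sec:main} we prove the theorem, comment on
it, and treat the rank $k$ approximation. Section~\ref{sec:con} concludes.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. For
subspaces $\mathcal{X},\mathcal{Y}$ of equal dimension, the sine of the largest
canonical angle is
\begin{equation}\label{sindef}
 \|\sin\Theta(\mathcal{X},\mathcal{Y})\|
 =\max_{0\ne x\in\mathcal{Y}}\frac{\mathrm{dist}(x,\mathcal{X})}{\|x\|}.
\end{equation}

\section{MR-II and its Krylov subspace}\label{sec:mr}

Fix $1\le k\le n-1$ and assume $v_i^Tb\ne0$ for $i\le k$, as is needed for $c_k$ to
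be defined. The $k$th MR-II iterate minimizes $\|b-Ax\|$ over $\mathcal{V}_k^s$.
This space consists of the vectors $x=p(A)Ab$ with $\deg p\le k-1$, whose
coordinates are
\begin{equation}\label{coord}
 v_j^Tx=\lambda_j\,(v_j^Tb)\,p(\lambda_j),\qquad j=1,\ldots,n.
\end{equation}
The values $p(\lambda_1),\ldots,p(\lambda_k)$ can be prescribed freely, and they
determine $p$ linearly. So the first $k$ coordinates of $x$ can be prescribed
freely, and they determine the others linearly. Hence there is a unique
$\Delta_k\in\mathbb{R}^{(n-k)\times k}$ such that
\begin{equation}\label{delta}
 \mathcal{V}_k^s=\left\{V\begin{pmatrix}y\\ \Delta_ky\end{pmatrix}:
 y\in\mathbb{R}^k\right\}.
\end{equation}

This is the matrix of \cite{hj}. Indeed, let $a$ be the coefficient vector of $p$,
let $D=\mathrm{diag}(\lambda_jv_j^Tb)$, and let
$B_k=(\lambda_j^{i-1})_{j\le n,\,i\le k}$. Then \eqref{coord} reads $V^Tx=DB_ka$.
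Partitioning after row $k$ gives $y=D_1B_{k1}a$ and $\Delta_ky=D_2B_{k2}a$, so
$\Delta_k=D_2B_{k2}B_{k1}^{-1}D_1^{-1}$, which is their definition. We shall not
use this formula.

\section{Polynomials bounded at geometrically decaying nodes}\label{sec:poly}

The only estimate that we need is the following one.

\begin{lem}\label{lem}
Let $0<q<1$, and let $t_0,\ldots,t_m$ be nonzero real numbers with
$|t_i|\le q|t_{i-1}|$ for $i=1,\ldots,m$. If $\deg p\le m$ and $|p(t_i)|\le\mu$ for
$i=0,\ldots,m$, then
\[
 |p(t)|\le M_m\,\mu\quad\text{for }|t|\le|t_m|,\qquad\text{where }
 M_m=\prod_{s=1}^m\left(1+\frac{4q^s}{1-q^s}\right).
\]
\end{lem}

\begin{proof}
We use induction on $m$. For $m=0$, $p$ is constant and $M_0=1$. For $m\ge1$, let
$f$ and $g$ be the polynomials of degree at most $m-1$ that agree with $p$ at
$t_1,\ldots,t_m$ and at $t_0,\ldots,t_{m-1}$, respectively. Then the
Aitken--Neville formula
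\[
 p(t)=f(t)+\frac{t-t_m}{t_0-t_m}\,\bigl(g(t)-f(t)\bigr)
\]
holds, since both sides have degree at most $m$ and agree at the $m+1$ nodes. Let
$|t|\le|t_m|$. By induction, $|f(t)|$ and $|g(t)|$ are at most $M_{m-1}\mu$. Since
$|t_m|\le q^m|t_0|$, the fraction has modulus at most $2q^m/(1-q^m)$. Hence
\[
 |p(t)|\le\left(1+\frac{4q^m}{1-q^m}\right)M_{m-1}\,\mu=M_m\,\mu.\qedhere
\]
\end{proof}

The constants are bounded independently of $m$, because $1+u\le e^u$ and
$1-q^s\ge1-q$ give
\begin{equation}\label{Mq}
 M_m\le M(q):=\exp\frac{4q}{(1-q)^2}.
\end{equation}

\begin{rem}\label{rem:div}
If \eqref{hjbound} is wanted only for large $\alpha$, division by a linear factor
is enough, and no product arises. Let $q<1/5$ and $\tau=4q/(1-q)<1$. Then the lemma
holds with $1/(1-\tau)=1+\mathcal{O}(q)$ in place of $M_m$. For the induction step,
write $p(t)=p(t_m)+(t-t_m)r(t)$. We have $\deg r\le m-1$ and
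$|r(t_i)|\le2\mu/(|t_{m-1}|-|t_m|)\le\tau\mu/(2|t_m|)$ for $i<m$. So
$|p(t)|\le\mu+\tau\mu/(1-\tau)=\mu/(1-\tau)$ for $|t|\le|t_m|$. Below we use
\eqref{Mq}, which covers every $q<1$.
\end{rem}

\section{Accuracy of the Krylov subspace of MR-II}\label{sec:main}

We can now prove the theorem of Huang and Jia in a stronger form.

\begin{thm}\label{thm:main}
Let $A$ be as in \eqref{spectral} and satisfy \eqref{decay}. Let $1\le k\le n-1$,
and assume $v_i^Tb\ne0$ for $i\le k$. Then
\begin{equation}\label{sin}
 \|\sin\Theta(\mathcal{V}_k,\mathcal{V}_k^s)\|
 =\frac{\|\Delta_k\|}{\sqrt{1+\|\Delta_k\|^2}}
\end{equation}
and
\begin{equation}\label{bound}
 \|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,c_k\,C(q),\qquad
 C(q):=\frac{M(q)}{\sqrt{1-q^2}}.
\end{equation}
\end{thm}

\begin{proof}
Take a unit vector $y\in\mathbb{R}^k$, and let $x=p(A)Ab$ be the corresponding
vector in \eqref{delta}. Its distance from $\mathcal{V}_k$ is $\|\Delta_ky\|$, and
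its norm is $\sqrt{1+\|\Delta_ky\|^2}$. The quotient increases with
$\|\Delta_ky\|$, so \eqref{sindef} gives \eqref{sin}.

For $i\le k$ we have $|v_i^Tx|=|y_i|\le1$, and therefore, by \eqref{coord},
\[
 |p(\lambda_i)|\le\mu:=\frac{1}{\sigma_k\min_{l\le k}|v_l^Tb|}.
\]
Lemma~\ref{lem} with the nodes $\lambda_1,\ldots,\lambda_k$ gives
$|p(\lambda_j)|\le M(q)\mu$ for $j>k$. By \eqref{coord} again,
\[
 |(\Delta_ky)_{j-k}|=|v_j^Tx|\le M(q)\,c_k\,\frac{\sigma_j}{\sigma_k},
 \qquad j=k+1,\ldots,n.
\]
Since $y$ is an arbitrary unit vector, the right-hand side bounds the 2-norm of row
$j-k$ of $\Delta_k$. Summing the squares and using
$\sum_{j>k}\sigma_j^2\le\sigma_{k+1}^2/(1-q^2)$ proves \eqref{bound}.
\end{proof}

\begin{rem}
The function $C$ is smooth on $[0,1)$ and $C(0)=1$. Thus $C(q)=1+\mathcal{O}(q)$ on
every interval $0<q\le q_0<1$, with a constant that depends only on $q_0$. Since
$q=\mathcal{O}(e^{-\alpha})$ and $\sqrt{k(n-k)}\ge1$, the bound \eqref{bound}
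implies \eqref{hjbound} for all $k$ and $n$. In particular, for
$\sigma_j=\zeta e^{-\alpha j}$ the theorem applies to every $\alpha>0$. It also
confirms the expectation in \cite[Remark 5.1]{hj} that the dimensional factor can
be reduced.
\end{rem}

\begin{rem}\label{rem:hyp}
Suppose that exponential decay is understood up to constants:
\begin{equation}\label{twosided}
 \zeta e^{-\alpha j}\le\sigma_j\le\kappa\zeta e^{-\alpha j},\qquad j=1,\ldots,n.
\end{equation}
If $\kappa e^{-\alpha}<1$, then \eqref{decay} holds with $q=\kappa e^{-\alpha}$. If
$\kappa e^{-\alpha}\ge1$, no bound of the form \eqref{hjbound} is possible. To see
this, take $k=2$, $b=(1,1,1)^T$ and
\[
 A=\mathrm{diag}\left((1+\varepsilon)e^{-2\alpha},\,e^{-2\alpha},\,
 e^{-4\alpha}\right),\qquad 0<\varepsilon\le e^{\alpha}-1.
\]
Then \eqref{twosided} holds with $\zeta=e^{-\alpha}$, and
$c_2\sigma_3/\sigma_2=e^{-2\alpha}$. But the second entry of $\Delta_2$ is
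\[
 \frac{\lambda_3}{\lambda_2}\cdot\frac{\lambda_1-\lambda_3}{\lambda_1-\lambda_2}
 =e^{-2\alpha}\,\frac{1+\varepsilon-e^{-2\alpha}}{\varepsilon},
\]
which is unbounded as $\varepsilon\to0$. So Theorem~\ref{thm:main} covers every
pair $(\kappa,\alpha)$ for which \eqref{twosided} yields such a bound. The example
also satisfies $\sigma_j\le e^{-\alpha j}$, which shows that the hypothesis of
\cite{hj} cannot be read as an upper bound only.
\end{rem}

\begin{rem}
For LSQR applied to a general matrix with singular triplets $(\sigma_j,u_j,v_j)$,
the subspace is $\mathcal{K}_k(A^TA,A^Tb)$, and \eqref{coord} becomes
$v_j^Tx=\sigma_j(u_j^Tb)p(\sigma_j^2)$. Under \eqref{decay} the nodes $\sigma_j^2$
have ratios at most $q^2$. With $u_j^Tb$ in place of $v_j^Tb$ throughout, the same
proof gives \eqref{bound} with the constant
$M(q^2)/\sqrt{1-q^2}=1+\mathcal{O}(q^2)$. This recovers Jia's estimate for severely
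ill-posed problems \cite{jia1}, as stated in \cite[Theorem 2.3]{jia2}.
\end{rem}

We end with a further use of the lemma. Let the columns of $Q_k$ be the orthonormal
Lanczos basis of $\mathcal{V}_k^s$. The $k$th MR-II iterate is the minimum norm
least squares solution of \eqref{problem} with $A$ replaced by the rank $k$ matrix
$AQ_kQ_k^T$. The error of this replacement is
\[
 \gamma_k=\|A-AQ_kQ_k^T\|.
\]
Huang and Jia \cite[Theorem 5.2]{hj} prove
$\gamma_k\le\sigma_{k+1}+\sigma_1\|\sin\Theta(\mathcal{V}_k,\mathcal{V}_k^s)\|$,
but observe $\gamma_k\approx\sigma_{k+1}$ in their experiments. The following bound
does not involve $\sigma_1$. One of the same form was proved for LSQR in
\cite[Theorem 3.2]{jia2}.

\begin{thm}\label{thm:gamma}
Under the assumptions of Theorem~\ref{thm:main},
\[
 \sigma_{k+1}\le\gamma_k\le\sigma_{k+1}\sqrt{1+c_k^2\,C(q)^2}.
\]
\end{thm}

\begin{proof}
The lower bound holds for every rank $k$ approximation to $A$. Since $A$ is
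symmetric,
\[
 \gamma_k=\|(I-Q_kQ_k^T)A\|=\max_{\|w\|=1}\mathrm{dist}(Aw,\mathcal{V}_k^s).
\]
Write a unit vector as $w=w_1+w_2$ with $w_1\in\mathcal{V}_k$ and
$w_2\perp\mathcal{V}_k$. Choose $x=p(A)Ab\in\mathcal{V}_k^s$ with
$v_i^Tx=v_i^TAw_1$ for $i\le k$. By \eqref{coord},
$|p(\lambda_i)|\le\|w_1\|/\min_{l\le k}|v_l^Tb|$ for $i\le k$. Lemma~\ref{lem} now
gives $|v_j^Tx|\le M(q)c_k\sigma_j\|w_1\|$ for $j>k$, so
$\|Aw_1-x\|\le C(q)c_k\sigma_{k+1}\|w_1\|$. Hence
\[
 \|Aw-x\|\le\sigma_{k+1}\bigl(c_kC(q)\|w_1\|+\|w_2\|\bigr),
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

Under the decay condition \eqref{decay}, the $\sin\Theta$ theorem of Huang and Jia
follows from one fact: a polynomial of degree less than $k$ that is bounded at the
$k$ dominant eigenvalues obeys the same bound, up to a factor depending only on
$q$, at all the others. A short induction proves this fact for definite and
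indefinite matrices alike. It removes the factor $\sqrt{k(n-k)}$, and it bounds
$\gamma_k/\sigma_{k+1}$ in terms of $q$ and $c_k$ only.

Our constants grow rapidly as $q\to1$, so the bounds are not suited to moderately
or mildly ill-posed problems. They concern the subspace and the rank $k$
approximation, and we make no claim about the error of the MR-II iterates.

\end{document}
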